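# The exponent 5/8 for gradient-related methods with a wide angle test and a cumulative Armijo condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of safeguarded spectral and conjugate gradient methods rests on two inequalities. The cosine of the angle between each step and the negative gradient is at least $c$, and the total decrease of the objective is at least a fraction $\tau$ of the total decrease predicted by the linear models. We determine how fast a method can be if it obeys both and moves in the span of its past gradients. Fix $\tau\in(0,1)$ and let $0<c\le 1/20$. On smooth strongly convex functions with condition number $\kappa$, in unrestricted dimension, the optimal number of iterations for halving the error is $\sqrt\kappa+\sqrt c\,\kappa^{5/8}$, up to a power of $\log\kappa$. Thus the optimal exponent for a fixed $c$ in this range is $5/8$, and, up to logarithms, Nesterov's rate is attainable exactly when $c=O(\kappa^{-1/4})$. The lower bound holds for every $c\in(0,1]$.

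**Mathematics Subject Classification:** 90C25, 90C60, 65K05

**Keywords:** unconstrained optimization, spectral conjugate gradient method, angle condition, nonmonotone line search, iteration complexity

## 1 Introduction

We study the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

where $f$ is $\nu$-strongly convex and its gradient $g$ is $L$-Lipschitz. Put $\kappa=L/\nu$. Let $x^*$ be the minimizer and $f^*=f(x^*)$.

A line search method sets $x_{k+1}=x_k+s_k$ with $s_k=\alpha_kd_k$. Writing $g_k=g(x_k)$, conjugate gradient methods [1], spectral gradient methods [2] and their combinations [3] use

$$d_k=-\theta_kg_k+\beta_kd_{k-1}.$$

They are often paired with a nonmonotone line search [4–6]. Rong, Su and Gao [7] apply a spectral step to a convex combination of $-g_k$ and the memory term of Narushima and Yabe [8], and they use the line search of Yu and Pu [6]. Their method has three properties, valid for all $k$:

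$$s_k\in\operatorname{span}\{g_0,\dots,g_k\}, \tag{2}$$

$$-g_k^Ts_k\ge c\,\|g_k\|\,\|s_k\|, \tag{3}$$

$$f(x_k)\le f(x_0)+\tau\sum_{r<k}g_r^Ts_r. \tag{4}$$

Here $c\in(0,1]$ and $\tau\in(0,1)$. We call a sequence *admissible* if it satisfies (2)–(4). Inequality (4) is the conclusion of [7, Lemma 3.3], on which the convergence proof there depends. Toint [9] used a related accumulated inequality as an acceptance test. Condition (3) is enforced with $c=10^{-3}$ in [3], and it remains a standard safeguard [10].

The aim of such papers is a more efficient method that keeps these guarantees. This raises the question of how efficient an admissible method can be.

The general analyses of nonmonotone gradient-related methods [5, 11, 12] give bounds no better in order than those for steepest descent, which needs $O(\kappa)$ iterations to halve the error. Without (3) and (4), the optimal order is $\sqrt\kappa$ [13]. The hybrid conjugate gradient method of [14] reaches it by using accelerated gradient steps. For pure gradient steps, with (4) not imposed, the silver schedule has exponent about $0.7864$ [15]. This is optimal among predetermined schedules [16], and adaptive steps lower it to $40/51$ [17]. These results do not determine the complexity of the admissible class.

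We prove that, for fixed $\tau$ and $0<c\le1/20$, the optimal worst-case number of iterations in which an admissible method halves $f(x_0)-f^*$ is

$$\sqrt\kappa+\sqrt c\;\kappa^{5/8}, \tag{5}$$

up to a power of $\log\kappa$, when the dimension is unrestricted.

The lower bound holds for all $c\le1$ and for every admissible sequence, even one chosen with full knowledge of $f$. The upper bound comes from a deterministic method that is given $L$ and $\nu$ and evaluates $f$ and $g$ once per iteration. This method satisfies (4), but it need not pass the stepwise test of [6]. It stores all past gradients and has large constants, so its purpose is to settle the complexity. We do not prove the upper bound for $c>1/20$.

Section 2 relates (4) to the usual line searches and states the algorithm. Section 3 proves both bounds.

## 2 A nonmonotone method with long aggregate steps

The rule of Yu and Pu accepts a step if

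$$f(x_{k+1})\le\max\Big\{f(x_k),\ \sum_{r=0}^{m(k)-1}\lambda_{kr}f(x_{k-r})\Big\}+\gamma g_k^Ts_k,$$

where $m(k)=\min\{k+1,M\}$ and the weights $\lambda_{kr}\ge\lambda>0$ sum to one. It implies (4) with $\tau=\lambda\gamma$ [6, 7]. The monotone Armijo, Goldstein and Wolfe rules imply (4) with $\tau$ equal to their decrease constant $\gamma$. The rule of Zhang and Hager [5] implies it with $\tau=(1-\eta_{\max})\gamma$ when $\eta_{\max}<1$. We make no claim about the maximum rule of [4].

Before spectral scaling, the direction $d$ of [7] satisfies $\|d\|\le\|g_k\|$ and $-g_k^Td\ge\|g_k\|^2/4$. So that method is admissible with $c=1/4$.

Define

$$w_k=-g_k^Ts_k,\qquad e_k=f(x_{k+1})-f(x_k)+w_k .$$

Then $0\le e_k\le L\|s_k\|^2/2$, and (4) is equivalent to

$$B_k:=\sum_{r<k}\big[(1-\tau)w_r-e_r\big]\ge0. \tag{6}$$

For the algorithm and its analysis we divide $f$ by $L$, so that $L=1$.

We first define the direction of the long steps. The *tangent* at $x$ is the affine function $f(x)+g(x)^T(\cdot-x)$. Let $\mathcal L$ be the convex hull of the tangents at all iterates so far, including the current iterate $p$. For a parameter $T>0$ put

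$$\Phi(p,\ell)=f(p)-\ell(p)+\frac T2\|\nabla\ell\|^2,\qquad \Phi=\min_{\ell\in\mathcal L}\Phi(p,\ell),\qquad \Gamma=\sqrt{2\Phi/T}. \tag{7}$$

Let $u$ be the gradient of a minimizing $\ell$. This is the aggregate gradient of bundle methods [18]. It is found from a convex quadratic program, without further evaluations of $f$.

Between long steps we use the accelerated proximal scheme of Monteiro and Svaiter [19], with its subproblems solved by steps that satisfy (3). It has a parameter $H\ge1$ and is applied to a function $F$ specified below.

**Algorithm 2.1** (a run on $F$)

**Step0.** Let $y_0=z_0$ be the current iterate. Set $A_0=0$, $j=0$ and $J=\lceil4\sqrt H\rceil$.

**Step1.** Let $a_j>0$ solve $a_j^2=A_j+a_j$. Set

$$A_{j+1}=a_j^2,\qquad \xi_j=y_j+\frac{z_j-y_j}{a_j},\qquad \psi_j=F+\tfrac12\|\cdot-\xi_j\|^2 .$$

**Step2.** At the current iterate $x$, let $g=g(x)$ and $r=\nabla\psi_j(x)$. If $\|r\|\le\|x-\xi_j\|$, go to Step3. Otherwise take the step

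$$s=-\frac{r^Td}{3\|d\|^2}\,d,\qquad d=-\frac g{\|g\|}-\frac r{\|r\|},$$

and repeat Step2.

**Step3.** Set $y_{j+1}=x$, $z_{j+1}=z_j-a_j\nabla F(x)$ and $j:=j+1$. Return if $j=J$. Otherwise go to Step1.

A *pause* at a point $o$ consists of successive runs on

$$F=f+\frac1{2H}\|\cdot-o\|^2 .$$

It ends at the first iterate $p$ with $\|g(p)\|\le2\|p-o\|/H$, even in the middle of a run. Regularizing to obtain a small gradient follows [20].

In the main algorithm $C_0$ is a sufficiently large absolute constant. Every step, including each step inside a run, counts as an iteration.

**Algorithm 2.2**

Stop at the first iterate with $\|g_k\|^2\le\|g_0\|^2/(8\kappa)$.

**Step0.** Set $P=\lceil C_0(\ln\kappa+1/(1-\tau))\rceil$ and $\theta=400P^4$. Take $P^3\theta^2$ steps $s_k=-(1-\tau)g_k$.

**Step1.** Start a new *epoch* with

$$\bar c=\max\Big\{c,\frac{P^2}{\sqrt\theta}\Big\},\qquad H=\frac{\bar c\sqrt\theta}{P^2},\qquad T=\frac{\theta^2}H,\qquad K=P^2\theta. \tag{8}$$

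Let $G$ be the current value of $\Gamma$.

**Step2.** Compute $u$ and $\Gamma$ by (7). If $\Gamma\le G/2$, go to Step1. Otherwise, if the epoch already contains $K$ long steps, double $\theta$ and go to Step1.

**Step3.** If $\bar c\,\|g_k\|\le\Gamma$, take the *long step* $s_k=-\theta u$ and then make one run on $f$. Otherwise make a pause. Go to Step2.

We call one execution of Step3 a *move*.

The parameters are chosen as follows, ignoring logarithms. An epoch has about $\theta$ moves, and we shall see that the squared displacements made by its runs and pauses add up to only about $\theta^2G^2$. A typical pause therefore ends with a gradient of size $\sqrt\theta\,G/H$. This passes the test in Step3 when $H\approx c\sqrt\theta$. A move costs about $\sqrt H$ iterations, and $\theta$ never exceeds about $\sqrt\kappa$. This leads to (5).

## 3 The complexity of the algorithm and a matching lower bound

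**Assumption 3.1**

A: $f$ is convex and $g$ is $1$-Lipschitz on $R^n$.

B: $f$ is $(1/\kappa)$-strongly convex.

We use B only through the inequality

$$\|x-x^*\|^2\le2\kappa\,(f(x)-f^*) \tag{9}$$

at the iterates. Until the end of Theorem 3.1 we suppose that Assumption 3.1 holds and that $c\le1/20$. Then $\bar c\le1/20$ and $H\ge1$. The constants $C_1,C_2\ge1$ and those hidden in $O(\cdot)$ are absolute and do not depend on $C_0$.

**Lemma 3.1** In (7), let $g=g(p)$. For every $\ell\in\mathcal L$,

$$\Phi(p,\ell)\ge\Phi+\frac T2\|\nabla\ell-u\|^2. \tag{10}$$

Moreover,

$$\|u\|\le\Gamma\le\|g\|,\qquad g^Tu\ge\max\{\Gamma\|u\|,\ \Gamma^2/2\}, \tag{11}$$

$$f(p)-f^*\le(T+2\kappa)\Gamma^2,\qquad f(p)-f^*\le2\kappa\|g\|^2. \tag{12}$$

**Proof.** On the segment from a minimizer to $\ell$, the function $\Phi(p,\cdot)$ is quadratic. Its initial derivative is nonnegative and its leading coefficient is $\frac T2\|\nabla\ell-u\|^2$. This gives (10).

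Taking the tangent at $p$ in (10) gives $\|g\|^2\ge\Gamma^2+\|g-u\|^2$, that is, $2g^Tu\ge\Gamma^2+\|u\|^2$. Since every $\ell\in\mathcal L$ satisfies $\ell\le f$, (11) follows.

Let $\Delta=f(p)-f^*$. For $\ell\in\mathcal L$, (9) gives

$$\Delta\le f(p)-\ell(p)+\|\nabla\ell\|\sqrt{2\kappa\Delta}\le f(p)-\ell(p)+\kappa\|\nabla\ell\|^2+\Delta/2.$$

Apply this to a minimizer in (7) and to the tangent at $p$ to obtain (12). ∎

**Lemma 3.2** Every run made by Algorithm 2.2 has the following properties.

(a) Each step satisfies (3) with $c=1/2$. It starts at a point where $\psi_j-\min\psi_j\ge\|g\|^2/96$, and it multiplies $\psi_j-\min\psi_j$ by at most $11/12$.

(b) Let $l_i$ be the tangent of $F$ at $y_i$. For all $y$ and $1\le j\le J$,

$$A_jF(y_j)+\tfrac12\|z_j-y\|^2\le\tfrac12\|y_0-y\|^2+\sum_{i<j}a_il_{i+1}(y).$$

(c) We have $\psi_j(y_j)\le F(y_0)$. The steps leading from $y_0$ to any iterate $x$ of the run satisfy $\sum\|s\|^2\le J\,(F(y_0)-F(x))$.

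(d) For a complete run,

$$\tfrac12\|z_J-y_J\|^2+\sum\|s\|^2\le\sum_{j<J}a_j\big(F(y_j)-F(y_J)\big).$$

**Proof.** The recursion in Step1 gives

$$(j+2)/2\le a_j\le j+1,\qquad 4H\le A_J\le25H. \tag{13}$$

(a) Whenever a step is taken, $\|\nabla F-g\|\le\|g\|/2$. So the angle between $g$ and $\nabla F$ is at most $30^\circ$, and $\|\nabla F\|\ge\|g\|/2$.

Since $x-\xi_j=r-\nabla F$, failure of the test in Step2 means $2r^T\nabla F>\|\nabla F\|^2$. Hence $g\ne0$, $\|r\|\ge\|g\|/4$, and the angle between $r$ and $g$ is less than $120^\circ$. The bisector $d$ thus makes an angle of less than $60^\circ$ with both $-g$ and $-r$.

The function $\psi_j$ is $1$-strongly convex with a $3$-Lipschitz gradient, so

$$\|r\|^2/6\le\psi_j(x)-\min\psi_j\le\|r\|^2/2.$$

The step lowers $\psi_j$ by at least $\frac32\|s\|^2\ge\|r\|^2/24$. This proves (a).

(b) Write $F_j=F(y_j)$. The test passed at $y_{j+1}$ is equivalent to

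$$F_{j+1}+\tfrac12\|\nabla F(y_{j+1})\|^2\le l_{j+1}(\xi_j).$$

Multiply by $A_{j+1}$, and use $A_{j+1}\xi_j=A_jy_j+a_jz_j$ and $l_{j+1}(y_j)\le F_j$. Expanding $\|z_{j+1}-y\|^2$ then gives

$$A_{j+1}F_{j+1}+\tfrac12\|z_{j+1}-y\|^2\le A_jF_j+\tfrac12\|z_j-y\|^2+a_jl_{j+1}(y). \tag{14}$$

Summation proves (b).

(c), (d) Put $R_j=\|z_j-y_j\|$ and $\delta_j=\psi_j(y_j)-\psi_j(y_{j+1})$. By the proof of (a), $\delta_j$ is at least the sum of $\|s\|^2$ over the steps from $y_j$ to $y_{j+1}$. Since

$$z_j-y_{j+1}=(1-a_j^{-1})(z_j-y_j)+(\xi_j-y_{j+1}),$$

convexity of the squared norm gives

$$\tfrac12\|z_j-y_{j+1}\|^2\le\tfrac12(1-a_j^{-1})R_j^2+\tfrac12a_j\|\xi_j-y_{j+1}\|^2=\tfrac12R_j^2+a_j(F_j-F_{j+1}-\delta_j).$$

Insert this in (14) with $y=y_{j+1}$:

$$\tfrac12R_{j+1}^2+a_j\delta_j\le\tfrac12R_j^2+A_{j+1}(F_j-F_{j+1}). \tag{15}$$

Summing (15) proves (d).

Let $E_j=\psi_j(y_j)=F_j+R_j^2/(2A_{j+1})$. Dividing (15) by $A_{j+1}$ gives $E_{j+1}+\delta_j/J\le E_j$, and $E_0=F_0$. So the steps before $y_j$ contribute at most $J(F_0-E_j)$ to $\sum\|s\|^2$. The further steps that lower $\psi_j$ and lead to $x$ contribute at most $E_j-\psi_j(x)\le E_j-F(x)$. This proves (c). ∎

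The next two lemmas concern complete moves and epochs. If the stopping test interrupts an epoch, we apply them to the epoch as it would have continued. In this continuation, Step2 of Algorithm 2.1 might repeat forever. By Lemma 3.2(a), its iterates then converge to a point with $g=0$, which we take as the next current point. There the run or pause ends without further steps and $\Gamma=0$. So the epoch ends, and all inequalities pass to the limit.

Both lemmas assume

$$\theta\le400P^4\sqrt\kappa, \tag{16}$$

which is verified in Theorem 3.1. It implies $\ln J=O(P)$.

**Lemma 3.3** Assume (16). Suppose that a run on $f$, or a pause, leads from $x$ to $p$. There is a number $\varrho\ge0$ such that

$$\|p-x\|^2+\sum\|s\|^2+\big(f(x)-f(p)\big)\le C_1P\varrho^2, \tag{17}$$

where all three terms are nonnegative, and such that the following holds.

(a) After a run on $f$, some $\bar\ell\in\mathcal L$ satisfies

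$$\|\nabla\bar\ell\|=\frac{\varrho}{2H},\qquad f(p)\le\bar\ell(x)-\frac{3\varrho^2}{8H}.$$

(b) After a pause,

$$f(p)=f(x)-\frac{\varrho^2}{2H},\qquad \|p-x\|\le\varrho,\qquad \|g(p)\|\le\frac{2\varrho}H.$$

**Proof.** (a) Let $\hat p$ minimize $\max_{0\le j\le J}l_j+\|\cdot-x\|^2/(4H)$. Put $\varrho=\|x-\hat p\|$ and $\hat m=\max_jl_j(\hat p)$. By optimality, some convex combination $\bar\ell$ of the $l_j$ has $\bar\ell(\hat p)=\hat m$ and $\nabla\bar\ell=(x-\hat p)/(2H)$. Thus $\bar\ell(x)=\hat m+\varrho^2/(2H)$. Lemma 3.2(b) gives

$$A_j(f(y_j)-\hat m)+\tfrac12\|z_j-\hat p\|^2\le\tfrac12\varrho^2,\qquad 1\le j\le J. \tag{18}$$

Taking $j=J$ and using $A_J\ge4H$ proves the assertions in (a).

To prove (17), write $g=g(x)$. We have $f(x)\le\hat m+\varrho\|g\|$ and

$$f(x)-\tfrac12\|g\|^2\ge f(x-g)\ge\bar\ell(x-g)\ge\hat m-\tfrac12\varrho\|g\|.$$

Hence $\|g\|\le3\varrho$ and $f(x)-\hat m\le3\varrho^2$.

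Let $D=\|p-\hat p\|$. From $f\ge\bar\ell$ and (13) we get $A_J(\hat m-f(p))\le13\varrho D$. Now Lemma 3.2(d), (13) and (18) give

$$\tfrac12\|z_J-p\|^2+\sum\|s\|^2\le(3+2\ln J)\varrho^2+13\varrho D,$$

$$\tfrac12\|z_J-\hat p\|^2\le\tfrac12\varrho^2+13\varrho D.$$

It follows that $D^2\le(14+8\ln J)\varrho^2+104\varrho D$, so $D^2=O(P\varrho^2)$. These estimates give (17). Lemma 3.2(c) shows that $f(p)\le f(x)$.

(b) Here $F$ is $(1/H)$-strongly convex. By Lemma 3.2(b) with $y$ the minimizer of $F$, each complete run divides $F-\min F$ by at least $4$. Infinitely many complete runs would force $\nabla F\to0$. The failed exit test would then force $g\to0$ and the iterates to tend to $x$. This is impossible because $g(x)\ne0$. So the pause ends.

By Lemma 3.2(c), $\sum\|s\|^2\le J(F(x)-F(p))$, and in particular $F(p)\le F(x)$. Put $\varrho^2=2H(f(x)-f(p))$. Then $\|p-x\|\le\varrho$, and the exit test gives the bound on $g(p)$. Since $J\le5H$, (17) follows. ∎

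The next lemma is the main estimate. The bound $e_k\le\|s_k\|^2/2$ allows an error of order $\theta^2G^2$ in a single long step. The lemma shows that a whole epoch commits little more than this.

**Lemma 3.4** Assume (16). In an epoch, every value of $\Gamma$ computed in Step2 is at most $5G/4$. The epoch has at most $130P^4\theta$ moves, and its steps satisfy

$$\sum e_k\le C_2P\theta^2G^2. \tag{19}$$

**Proof.** Put $\eta=H/\theta$. By (8),

$$T\eta=\theta,\qquad T\eta^2=H,\qquad \eta\le P^{-2},\qquad KP\eta^2\le1/P.$$

*One move.* Consider a move from $q$ to $p$. Let $\Phi,\ell,u$ be the optimal data of (7) at $q$, and let $\Phi^+,u^+$ be those at $p$. Note that $H\|u\|^2\le2\eta^2\Phi$.

Suppose first that the move starts with a long step to $x=q-\theta u$. Take $\bar\ell$ from Lemma 3.3(a) and put

$$\bar g=\nabla\bar\ell,\qquad \ell'=(1-\eta)\ell+\eta\bar\ell,\qquad u'=\nabla\ell'.$$

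Since $\ell(q)$ and $\bar\ell(q)$ are at most $f(q)$,

$$\bar\ell(x)-\ell'(x)\le f(q)-\ell(q)-(\theta-H)(\bar g-u)^Tu.$$

Also

$$\tfrac T2\|u'\|^2=\tfrac T2\|u\|^2+\theta(\bar g-u)^Tu+\tfrac H2\|\bar g-u\|^2.$$

When these are added, the terms containing $\theta$ cancel. The right sides sum to

$$\Phi+\tfrac H2\big(\|\bar g\|^2-\|u\|^2\big)\le\Phi+\frac{\varrho^2}{8H}.$$

Lemma 3.3 therefore gives

$$\Phi(p,\ell')\le\Phi-\frac{\varrho^2}{4H}+\|u'\|\,\|p-x\|\le\Phi-\frac{\varrho^2}{4H}+\Big(\|u\|+\frac{\eta\varrho}{2H}\Big)\sqrt{C_1P}\,\varrho.$$

For large $C_0$ we have $\eta\sqrt{C_1P}\le1/8$. Young's inequality and (10) now yield

$$\Phi^++\frac T2\|u^+-u'\|^2+\frac{\varrho^2}{8H}\le(1+8C_1P\eta^2)\,\Phi. \tag{20}$$

For a pause, take $\ell'=\ell$ and $u'=u$. Lemma 3.3(b) gives

$$\Phi(p,\ell)\le\Phi-\frac{\varrho^2}{2H}+\|u\|\varrho.$$

So (20) holds again. If $\varrho\ge4H\|u\|$, it holds with right side $\Phi$. Call the pause *short* if $\varrho<4H\|u\|$.

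*Summing over the moves.* Suppose that $\Gamma\le5G/4$ so far. A short pause ends with $\|g\|<8\|u\|\le10G$, and so with $\bar c\|g\|\le G/2$. It is therefore followed by a long step or by the end of the epoch. Thus at most $2K$ moves need the factor $1+8C_1P\eta^2$.

The product of these factors is at most $\exp(16C_1/P)\le25/16$ for large $C_0$. By induction, $\Gamma\le5G/4$ after every move.

Index the moves by $i$. The initial value of $\Phi$ is $TG^2/2$, so summing (20) gives, for large $C_0$,

$$\sum_i\varrho_i^2\le8\theta^2G^2,\qquad \sum_i\|u_{i+1}-u_i'\|^2\le2G^2. \tag{21}$$

For a move with a long step, $\theta\|u_i'-u_i\|\le\varrho_i/2+H\|u_i\|$. Since $KH^2\le\theta^2$, it follows that

$$\sum_i\|u_{i+1}-u_i\|^2=O(G^2). \tag{22}$$

A pause that is followed by another pause of the epoch ends with $\|g\|>G/(2\bar c)$, so it has $\varrho>HG/(4\bar c)$. By (21) there are at most $128\bar c^2\theta^2/H^2=128P^4\theta$ such pauses. There are at most $2K$ other moves. This proves the bound on the number of moves.

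*The errors $e_k$.* By (17) and (21), the steps inside runs contribute $O(P\theta^2G^2)$ to (19).

Let the long steps be $v_1,\dots,v_I$, taken from $q_1,\dots,q_I$, and let $w^{(t)},e^{(t)}$ be their values of $w_k,e_k$. For $t<I$ put

$$\zeta_t=(q_{t+1}-q_t-v_t)+(v_t-v_{t+1}).$$

Convexity gives $f(q_{t+1})-f(q_t)\le-w^{(t+1)}+g(q_{t+1})^T\zeta_t$. Hence

$$e^{(t)}\le\big[f(q_t+v_t)-f(q_{t+1})\big]+\big[w^{(t)}-w^{(t+1)}\big]+\|g(q_{t+1})\|\,\|\zeta_t\|. \tag{23}$$

The first brackets sum to $O(P\theta^2G^2)$, by (17) and (21). The test in Step3 gives

$$\|g(q_t)\|\le\frac{5G}{4\bar c}\le\frac{5\sqrt\theta\,G}{4P^2}.$$

So the second brackets sum to at most $w^{(1)}=O(\theta^2G^2)$. By (17), (21), (22) and the Cauchy–Schwarz inequality over the moves,

$$\sum_t\|\zeta_t\|\le\sum_i\big(\sqrt{C_1P}\,\varrho_i+\theta\|u_{i+1}-u_i\|\big)=O\big(P^{5/2}\theta^{3/2}G\big).$$

The last terms of (23) therefore sum to $O(\sqrt P\,\theta^2G^2)$. Finally, $e^{(I)}\le\|v_I\|^2/2=O(\theta^2G^2)$. This proves (19). ∎

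**Theorem 3.1** Let Assumption 3.1 hold, and let $0<c\le1/20$ and $0<\tau<1$. Algorithm 2.2 generates an admissible sequence. It stops after

$$O\big(P^{11}(\sqrt\kappa+\sqrt c\,\kappa^{5/8})\big)$$

iterations, at a point with $f(x_k)-f^*\le\frac12(f(x_0)-f^*)$.

**Proof.** Property (2) holds by construction. Property (3) holds for steps inside runs by Lemma 3.2(a). For a long step, (11) and the test in Step3 give $g^Tu\ge\Gamma\|u\|\ge c\|g\|\|u\|$. By (11), each long step also has

$$w_k\ge\theta\Gamma^2/2\ge\theta G^2/8. \tag{24}$$

*The bound on $\theta$.* We prove (16) by induction over the epochs. Suppose that an epoch with $\theta\ge\sqrt\kappa$ contains $K$ long steps. By (19) and (24), it lowers $f$ by at least

$$(P^2/8-C_2P)\theta^2G^2>3\theta^2G^2\ge(T+2\kappa)G^2.$$

This contradicts (12). So $\theta$ is doubled only when $\theta<\sqrt\kappa$, and (16) persists.

An epoch that keeps $\theta$ at least halves $G$. Doubling $\theta$ increases $T$, and by (7) this cannot increase $\Gamma$. Thus an epoch that doubles $\theta$ multiplies $G$ by at most $5/4$.

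*The cumulative Armijo condition.* Take $C_0\ge100C_2$, so that $(1-\tau)P\ge100C_2$. We claim that at the start of each epoch

$$B_k\ge2C_2P\theta^2G^2. \tag{25}$$

Each step of Step0 raises $B_k$ by at least $(1-\tau)^2\|g_k\|^2/2$. Gradient steps of this size do not increase the gradient norm of a smooth convex function. Together with $\Gamma\le\|g\|$, this gives (25) for the first epoch.

By (19) and (25), $B_k\ge C_2P\theta^2G^2$ throughout the epoch. If $G$ is then halved, (25) holds for the next epoch. If $\theta$ is doubled, (24) shows that the long steps have added at least

$$(1-\tau)P^2\theta^2G^2/8\ge2C_2P(2\theta)^2(5G/4)^2,$$

and (25) holds again. This proves (6), and hence (4).

*The number of iterations.* By (4) and (12), all iterates satisfy $f(x_k)-f^*\le2\kappa\|g_0\|^2$. Before the algorithm stops, they also satisfy $\|g_k\|^2>\|g_0\|^2/(8\kappa)$.

Lemma 3.2(a),(c) now shows that Step2 of Algorithm 2.1 takes $O(P)$ steps for each $j$. A pause contains $O(P)$ runs, because each complete run divides $F-\min F$ by at least $4$, while $F-\min F\ge\|g\|^2/16$ as long as the pause continues. So a move takes $O(P^2\sqrt H)$ iterations.

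There are $O(P)$ doublings of $\theta$. The first value of $G$ is at most $\|g_0\|$. At the start of any epoch, (12) gives

$$\frac{\|g_0\|^2}{8\kappa}<\|g_k\|^2\le2(f(x_k)-f^*)\le2(\theta^2+2\kappa)G^2.$$

Hence there are $O(P)$ epochs. By (8) and (16), $H\le1+20c\,\kappa^{1/4}$. The total number of iterations, including those of Step0, is therefore

$$O\Big(P^{11}+P\cdot P^8\sqrt\kappa\cdot P^2\big(1+\sqrt c\,\kappa^{1/8}\big)\Big).$$

At the last iterate, (12) gives $f(x_k)-f^*\le\|g_0\|^2/4\le\frac12(f(x_0)-f^*)$. ∎

We now show that no admissible sequence does substantially better.

**Theorem 3.2** Let $c\in(0,1]$ and $\tau\in(0,1)$, and suppose that

$$Q=\big\lfloor\sqrt{\tau\kappa/64000}\big\rfloor\ge1.$$

There are an instance of (1) with $L/\nu=\kappa$ and a point $x_0$ with the following property. Every admissible sequence with $f(x_N)-f^*\le\frac12(f(x_0)-f^*)$ has

$$N\ge\tfrac14\big(Q+\sqrt c\,Q^{5/4}\big).$$

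**Proof.** *The function.* Put $\varphi(a)=\frac12\max\{a,0\}^2$ and

$$\nu=\frac5\kappa,\qquad m=\lfloor\sqrt c\,Q^{1/4}\rfloor,\qquad b=\frac1{20Q},\qquad \sigma=\frac1{\sqrt{8Q}},\qquad h_j=4bj.$$

The variables are $t\in R$, $z_j$ and $y_{ji}$, for $0\le j<Q$ and $1\le i\le m$. Use the abbreviation $y_{j0}=\sigma(t-h_j)/\sqrt m$, and define

$$f=\frac\nu2\big((t-1)^2+\|y\|^2+\|z\|^2\big)+\sum_{j=0}^{Q-1}\Big[\varphi\big(\sigma(t-h_j-2b)-z_j\big)+\sum_{i=1}^m\varphi(y_{j,i-1}-y_{ji})\Big].$$

If $m=0$, the variables $y$ are omitted. Let $x_0=0$, so that $f(x_0)=\nu/2$.

Each block $y_j$ is a chain of the kind used in classical lower bounds [13]. Here it keeps the gradient large for $m$ iterations after $t$ passes $h_j$. The term containing $z_j$ penalizes a step that skips over the block.

The function $f$ is $\nu$-strongly convex. The squares of the linear parts of the arguments of $\varphi$ sum to at most $4\|x\|^2$. So $g$ is $5$-Lipschitz.

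At $t=1$, $z_j=\sigma$, $y_{ji}=\sigma/\sqrt m$, all the $\varphi$ terms vanish. Hence $f^*\le\nu/8$ and $f(x_N)\le5\nu/16$. Since $f\ge8\nu/25$ when $t\le1/5$, we have $t_N>1/5=h_Q$. By (4),

$$\sum_{k<N}e_k\le\sum_{k<N}w_k\le\frac\nu{2\tau}\le\frac1{25600\,Q^2}. \tag{26}$$

Also $f(x_k)\le\nu/2$, so $\|y\|\le1$ at every iterate.

Let $k_j$ be the first index with $t_k>h_j$, and $k_j'$ the first with $t_k>h_j+2b$. Then $k_j\le k_j'\le k_{j+1}\le N$. By (2) and induction on $k$,

$$z_j=0\ \text{ for }k\le k_j',\qquad y_{ji}=0\ \text{ for }k<k_j+i\quad(1\le i\le m). \tag{27}$$

We divide the indices $j$ into three cases.

*Case 1: $t_{k_j'}\ge h_j+3b$.* Let $k=k_j'-1$. By (27), the $\varphi$ term containing $z_j$ has zero value and zero gradient at $x_k$. At $x_{k+1}$ its value is at least $\sigma^2b^2/2=1/(6400Q^3)$.

The error $e_k$ is the sum of the nonnegative linearization errors of the terms of $f$, and different $j$ use different terms. By (26), at most $Q/4$ indices belong to this case.

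*Case 2: $t_{k_j'}<h_j+3b$ and $k_{j+1}-k_j\le m$.* Here $k_{j+1}>k_j'$, so $m\ge1$. Let $k^*$ be the first index after $k_j'$ with $t_k\notin(h_j+b,\ h_j+4b]$. Then $k^*\le k_{j+1}$, and the steps with $k_j'\le k<k^*$ have total length at least $b$.

At the starting point of each of these steps, $y_{j0}>\sigma b/\sqrt m$, and $y_{jm}=0$ by (27). Put

$$p_i=\max\{y_{j,i-1}-y_{ji},0\},\qquad p_{m+1}=0,\qquad q_i=p_{i+1}-p_i\quad(1\le i\le m).$$

Then $p_i\le\sqrt m\,\|q\|$, so $y_{j0}\le\sum_ip_i\le m^{3/2}\|q\|$. Since $\partial f/\partial y_{ji}=q_i+\nu y_{ji}$ and $m^2\le c\sqrt Q$,

$$\|g_k\|\ge\frac{\sigma b}{m^2}-\nu\ge\frac1{57cQ^2}-\frac1{12800\,Q^2}\ge\frac1{114\,cQ^2}.$$

By (3), these steps contribute at least $b/(114Q^2)=1/(2280Q^3)$ to $\sum w_k$. Their indices lie in $[k_j,k_{j+1})$, and these intervals are disjoint. By (26), at most $Q/4$ indices belong to this case.

*Case 3: all other $j$.* There are at least $Q/2$ of them, and each has $k_{j+1}-k_j\ge m+1$. Therefore

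$$N\ge\frac Q2(m+1)\ge\frac Q2\max\{1,\ \sqrt c\,Q^{1/4}\},$$

which proves the theorem. ∎

For fixed $\tau$ and $0<c\le1/20$, Theorems 3.1 and 3.2 together prove (5).

**Remark 3.1** Restarting Algorithm 2.2 preserves admissibility. So the relative error $\varepsilon$ is reached in $\lceil\log_2(1/\varepsilon)\rceil$ times the number of iterations in Theorem 3.1. By (4) and (6), all increases of $f$ add up to at most $\frac{1-\tau}\tau(f(x_0)-f^*)$. The exponent $5/8$ is thus attained with a total increase that is an arbitrarily small fixed fraction of the initial error.

**Remark 3.2** Theorem 3.2 applies to the method of [7] with $c=1/4$ and $\tau=\lambda\gamma$. It continues to apply under any change of $\beta_k$, of the spectral step or of the trial step that preserves (3) with a fixed $c$. With the rule of Yu and Pu, such a method can reach order $\sqrt\kappa$ only if $\lambda\gamma=O(\kappa^{-1/5})$.
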